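\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Lag}{Lag}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\spt}{spt}

\begin{document}

\title[Newton Convergence beyond the H\"older Exponent]{Semi-Discrete Optimal Transport with Storage Fees: Newton Convergence beyond the H\"older Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bansil proved that a Newton algorithm for semi-discrete optimal transport with storage fees converges globally linearly and locally with order $1+\alpha$. His theorem needs an $\alpha$-H\"older density, Loeper's condition, and a separable, smooth, strongly convex fee that keeps every warehouse in use. We give a globally linearly convergent Newton algorithm for all convex fees satisfying a nondegeneracy condition. This condition holds for Bansil's fees, and for every fee under a Poincar\'e--Wirtinger inequality. For almost every placement of the warehouses in $\R^n$, the algorithm has every local order below $\min(2,\frac n2+\alpha)$. If $n\ge3$, a square integrable density already gives every order below $\min(2,\frac n2)$, without Loeper's condition, and convergence is quadratic if $n\ge5$. For bounded densities and typical fees, $\frac n2$ improves to $\frac{n+1}2$, also in the plane.
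\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Semi-discrete optimal transport with storage fees}
This paper is about the order of convergence of Newton's method for the following problem. A probability measure $\mu=\rho\,dx$ is given on a compact set $X\subset\R^n$, $n\ge2$, together with warehouses $Y=(y_1,\dots,y_N)$, $N\ge2$, a cost $c$, and a convex fee $F$. One seeks
\begin{equation}\label{eq:primal}
\min\Big\{\int_Xc(x,T(x))\,d\mu+F(\lambda)\ :\ T_\#\mu=\sum_i\lambda^i\delta_{y_i}\Big\}.
\end{equation}
The classical semi-discrete problem is the case where $F$ is finite at only one point. The dual problem \cite{BK19} is to maximize over $\psi\in\R^N$
\[
\Phi(\psi)=K(\psi)-F^*(\psi),\qquad K(\psi)=\int_X\min_i\big(c(x,y_i)+\psi^i\big)\,d\mu .
\]
The gradient $G=\nabla K$ is the vector of masses of the Laguerre cells.

\subsection{Informal Overview of Results}
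The main theorem of Bansil \cite{B} gives global linear convergence, and local convergence with exponent $1+\alpha$, under two groups of hypotheses. The first group, called (H$_\alpha$) below, asks for Loeper's condition, a $c$-convex domain and $\rho\in C^{0,\alpha}$. The second asks that $F$ be a sum of smooth, strongly convex functions of one variable that force every $\lambda^i$ to be bounded below.

We show that $1+\alpha$ is a worst case over $Y$, and that almost every $Y$ does better. The table lists the orders obtained for almost every $Y$. Here $p^-$ stands for every order less than $p$.

\begin{center}\small
\begin{tabular}{l|l|cccc}
Data & Fees & $n=2$ & $n=3$ & $n=4$ & $n\ge5$\\ \hline
(H$_\alpha$), result of \cite{B} & as in \cite{B} & $1+\alpha$ & $1+\alpha$ & $1+\alpha$ & $1+\alpha$\\ \hline
(H$_\alpha$) & nondegenerate & $1+\alpha$ & $\min(2,\frac32+\alpha)^-$ & $2^-$ & $2$\\
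$\rho\in L^2$ & nondegenerate & -- & $(3/2)^-$ & $2^-$ & $2$\\
(H$_\alpha$) & typical & $\min(2,\frac32+\alpha)^-$ & $2^-$ & $2$ & $2$\\
$\rho\in L^\infty$ & typical & $(3/2)^-$ & $2^-$ & $2$ & $2$
\end{tabular}
\end{center}

In the last four rows the cost is smooth and twisted, with invertible mixed Hessian. The rows for $L^2$ and $L^\infty$ need neither Loeper's condition nor any regularity of $X$.

The reason for the gain is that the entries of $DG$ are integrals of $\rho$ over pieces of hypersurfaces. Moving a warehouse tilts these hypersurfaces, and for almost every tilt, integration over them is a smoothing operation. The obstacle is that each piece is cut out by the other cells, and so changes with $\psi$. We prove a maximal estimate that controls all the cuts at once, with a logarithmic loss.

General fees raise a separate difficulty, because optimal cells may be empty. Where \cite{B} enlarges small cells, our algorithm temporarily closes their warehouses. It takes a Newton step for the remaining ones, and then recovers the missing coordinates of $\psi$ by a $c$-transform. In particular, under (H$_\alpha$) and a Poincar\'e--Wirtinger inequality, we get the order $1+\alpha$ for \emph{every} $Y$ and \emph{every} convex fee, with no smoothing of the fee.

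Our constants depend on the data, including $Y$. We make no claim about their growth with $N$.

\subsection{Literature Review}
Problem \eqref{eq:primal} goes back to Crippa, Jimenez and Pratelli \cite{CJP}. For the classical problem, Kitagawa, M\'erigot and Thibert \cite{KMT} proved that $G$ is $C^{1,\alpha}$ under (H$_\alpha$) wherever all cells have positive mass. Under a Poincar\'e--Wirtinger inequality they deduced the order $1+\alpha$. Their regularity theorem underlies \cite{B}, and also the algorithm of Bansil and Kitagawa \cite{BK21} for smoothed capacity constraints. Other conditions for twice differentiability of $K$ appear in \cite{dGKL}. Recently Cances, Nenna, Omarov and Pass \cite{CNOP} treated \eqref{eq:primal} by a differential equation in an entropic parameter, assuming that $F^*$ is $C^2$ and strongly convex. We know of no earlier result giving an order above $1+\alpha$ for general $\alpha$-H\"older densities, or an order $p>1$ for general bounded densities.

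Several ingredients come from elsewhere. Smoothing in almost every direction is classical for the Radon transform and for generalized projections \cite{Fal,OS,PS}. We derive it from H\"ormander's estimate \cite{Hor}. The cuts are handled by the dyadic argument of Rademacher and Menshov, and the pointwise expansion follows the two-microlocal argument of \cite{Jaf}. For proximal Newton steps see \cite{LSS,LW}. Detecting zero coordinates by a fractional power of a residual is an idea of \cite{FFK}, and alternating proximal gradient steps with reduced Newton steps is used in \cite{BIM}. That Alexandrov's theorem gives quadratic growth after a generic linear perturbation is also known; see \cite{DIL}.

\section{Setup}

\subsection{Notations and Conventions}
Components of vectors are superscripts, $e_i$ is the standard basis, $\one=(1,\dots,1)$, and $\Lambda$ is the probability simplex in $\R^N$. We write $\norm\cdot$ for the Euclidean norm, $[\psi]$ for the distance from $\psi$ to $\R\one$, and $|A|$ for the Lebesgue measure of $A$. For noninteger $s$, $C^s$ is the usual H\"older class.

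Put $c_i=c(\cdot,y_i)$ and $\norm c_\infty=\max_i\max_X|c_i|$. We always assume that each $c_i$ is $C^2$ near $X$ and that $\nabla c_i\ne\nabla c_k$ on $X$ for $i\ne k$. Thus the level sets of $c_i-c_k$ in $X$ are null. Set
\[
\Lag_i(\psi)=\{x\in X:c_i(x)+\psi^i\le c_k(x)+\psi^k\ \forall k\},\qquad G^i(\psi)=\mu(\Lag_i(\psi)),
\]
and $\mathcal K^0=\{\psi:\min_iG^i(\psi)>0\}$. Let $T_\psi$ equal $y_i$ on $\Lag_i(\psi)$. The function $K$ is concave and $C^1$, with gradient $G$. If $\rho$ is bounded then $G$ is Lipschitz, because $|\{x\in X:|c_i-c_k-s|\le h\}|\le Ch$.

\begin{defin}
The cost is \emph{admissible} if $c\in C^\infty(U\times V)$ for open sets $U\supset X$ and $V\subset\R^n$, $\det D^2_{xy}c$ never vanishes, and $y\mapsto\nabla_xc(x,y)$ is injective for each $x\in X$. ``Almost every $Y$'' refers to Lebesgue measure on $V^N$.
\end{defin}

Examples are $\norm{x-y}^2$ with $V=\R^n$, and $\norm{x-y}^q$, $q>1$, with $U$ and $V$ disjoint.

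\begin{defin}
Condition (H$_\alpha$), $0<\alpha\le1$, means that $\rho\in C^{0,\alpha}(X)$ and that for each $i$ there is a $C^{1,1}$ diffeomorphism $\exp_i$, from a convex open set onto a fixed neighborhood of $X$, such that $\exp_i^{-1}(X)$ is convex and each $(c_i-c_k)\circ\exp_i$ is quasi-convex (Loeper's condition).
\end{defin}

These are the hypotheses of \cite{KMT} adopted in \cite{B}. By \cite[Theorem 1.3]{KMT}, they imply $G\in C^{1,\alpha}_{\rm loc}(\mathcal K^0)$. For the quadratic cost and convex $X$, the geometric part holds for all $Y$.

\begin{defin}
A \emph{fee} is a proper closed convex function $F$ on $\R^N$ that equals $+\infty$ outside $\Lambda$. It is \emph{of class} (B) if $F(\lambda)=\sum_if_i(\lambda^i)$ on $\Lambda$, where each $f_i$ is strongly convex, essentially smooth, and $C^{2,1}_{\rm loc}$ on the interior $(a_i,b_i)\subset(0,1)$ of its domain, with $a_i>0$ and $\sum a_i<1<\sum b_i$.
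\end{defin}

Class (B) is the class in the main theorem of \cite{B}. For any fee, $F^*$ is finite and nondecreasing in each variable, and $\Phi(\psi+t\one)=\Phi(\psi)$. Truncating $\psi$ from above at $\min_i\psi^i+2\norm c_\infty$ does not change $K$, so it does not decrease $\Phi$. Hence $\Phi$ has a maximizer $\psi_*$, which can be found in a compact set independent of $F$. A maximizer satisfies $\lambda_*:=G(\psi_*)\in\partial F^*(\psi_*)$.

For all pairs $(T,\lambda)$ as in \eqref{eq:primal} and all $\psi$,
\begin{equation}\label{eq:weak}
\int c(x,T(x))\,d\mu+F(\lambda)\ge K(\psi)-\inner\psi\lambda+F(\lambda)\ge\Phi(\psi).
\end{equation}
For $\psi=\psi_*$, equality holds exactly when $T=T_*:=T_{\psi_*}$ $\mu$-almost everywhere. So $(T_*,\lambda_*)$ is the unique solution of \eqref{eq:primal}. We measure the error by
\[
E(\psi)=\max\Phi-\Phi(\psi).
\]

For nonempty $S\subset\{1,\dots,N\}$, a subscript $S$ refers to the problem that has only the warehouses in $S$. Thus $\psi_S$ is the restriction of $\psi$, and $F_S(\lambda)$ is $F$ evaluated at the extension of $\lambda\in\R^S$ by zero. We use $\Phi_S$ and $E_S$ only when $F_S\not\equiv+\infty$. Taking the coordinates outside $S$ large shows that a Lipschitz constant for $G$ is also one for $G_S$. Put
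\[
S_*=\{i:\lambda_*^i>0\},\qquad \xi_*=(\psi_*)_{S_*}.
\]
Lemma \ref{lem:close} shows that $\xi_*$ maximizes $\Phi_{S_*}$.

\begin{defin}
The fee is \emph{nondegenerate} if there are $\kappa,\delta>0$ such that $E_{S_*}(\xi)\ge\kappa[\xi-\xi_*]^2$ whenever $[\xi-\xi_*]\le\delta$.

The measure $\mu$ satisfies (PW) if there is a probability measure $\mu_0\le C\mu$, with the same null sets as $\mu$, such that $\norm{f-\int f\,d\mu_0}_{L^1(\mu_0)}\le C\norm{\nabla f}_{L^1(\mu_0)}$ for all $f\in C^1(\R^n)$.
\end{defin}

For instance, (PW) holds if $\mu$ itself satisfies this Poincar\'e--Wirtinger inequality. It also holds if $X$ is the closure of a connected Lipschitz domain on which $\rho$ has a positive lower bound. Nondegeneracy does not require the maximizer of $\Phi$ to be unique modulo $\one$.

\begin{defin}
For $1<p\le2$, $G$ has an \emph{expansion of order $p$} at $\psi$ if $G(\psi+z)=G(\psi)-H_*z+O(\norm z^p)$ as $z\to0$, for some matrix $H_*$.
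\end{defin}

Wherever $G$ is differentiable, $H_*=-DG$ is symmetric, since the circulation of $G$ around small triangles vanishes. Also $H_*\one=0$, and $\partial_jG^i\ge0$ for $j\ne i$. Hence $H_*$ is a graph Laplacian:
\begin{equation}\label{eq:lap}
\inner{H_*z}z=\tfrac12\sum_{i\ne j}\partial_jG^i\,(z^i-z^j)^2 .
\end{equation}

\subsection{Statement of Main Results}
Let $L>0$ be an upper bound for the Lipschitz constant of $G$. That constant is finite in each of our convergence theorems. The algorithm uses two routines. The first is the proximal gradient step
\[
P(\psi)=\operatorname*{argmax}_\chi\Big\{\inner{G(\psi)}\chi-F^*(\chi)-\tfrac L2\norm{\chi-\psi}^2\Big\}.
\]
The second extends $\xi\in\R^S$ to $\Ext_S(\xi)\in\R^N$ by setting
\[
\Ext_S(\xi)^i=\max_{x\in\spt\mu}\Big(\min_{j\in S}(c_j(x)+\xi^j)-c_i(x)\Big)\qquad(i\notin S).
\]

\begin{alg}[Newton's algorithm with closing]\label{alg}
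Start from any $\psi_0\in\R^N$. For $k=0,1,\dots$ do the following.
\begin{description}
\item[Step 1] Set $\psi'=P(\psi_k)$ and $r=\norm{\psi'-\psi_k}$.
\item[Step 2] Set $S=\{i:G^i(\psi')>r^{1/3}\}$ and $\xi=\psi'_S$. If $S=\emptyset$ or $F_S\equiv+\infty$, set $\psi_{k+1}=\psi'$ and skip Steps 3 and 4.
\item[Step 3] Set $\eta=\norm{P_S(\xi)-\xi}$. If $\eta=0$, let $d=0$. Otherwise put
\[
w_{ij}=\eta^{-1}\big(G_S^i(\xi+\eta e_j)-G^i_S(\xi)\big)\ge0\qquad(i\ne j\text{ in }S),
\]
and choose $d\in\R^S$, subject to $d\perp\one$ and $\norm d\le1$, to maximize
\[
\inner{G_S(\xi)}d-\tfrac14\sum_{i\ne j}w_{ij}(d^i-d^j)^2-F_S^*(\xi+d).
\]
\item[Step 4] Set $\psi''=P(\Ext_S(\xi+d))$. Let $\psi_{k+1}$ be whichever of $\psi'$ and $\psi''$ has the larger value of $\Phi$.
\end{description}
The \emph{exact version} uses $w_{ij}=\partial_jG^i_S(\xi)$ instead.
\end{alg}

We assume that these operations are performed exactly. Apart from evaluations of $K$, $G$ and $F^*$, an iteration consists of one $c$-transform and four convex programs in at most $N$ variables. The programs involve no further integration against $\mu$. The difference quotients allow us to treat cases where $DG$ does not exist everywhere.

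We say that the algorithm \emph{converges with order $p$} if for every $\psi_0$ there are $\epsilon,C>0$ with
\[
E(\psi_{k+1})\le\min\big\{(1-\epsilon)E(\psi_k),\ C\,E(\psi_k)^p\big\}\qquad\text{for all }k\ge0.
\]
This includes global linear convergence. By Lemma \ref{lem:error}, $\sqrt E$ controls the errors in the transport map and in the weights.

\begin{thm}\label{thm:main}
Algorithm \ref{alg} and its exact version converge with order $p$, for every nondegenerate fee, in each of the following cases.
\begin{enumerate}
\item[(i)] {\rm(H$_\alpha$)} holds, $Y$ is arbitrary, and $p=1+\alpha$.
\item[(ii)] $c$ is admissible, {\rm(H$_\alpha$)} holds, $Y$ lies outside a null set, and $1<p<\min(2,\frac n2+\alpha)$.
\item[(iii)] $c$ is admissible, $\rho\in L^2(X)$, $n\ge3$, $Y$ lies outside a null set, and $1<p\le2$, $p<\frac n2$.
\end{enumerate}
The null sets do not depend on $F$, $p$ or $\psi_0$. In all three cases every fee of class {\rm(B)} is nondegenerate, and under {\rm(PW)} every fee is nondegenerate.
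\end{thm}

Case (i) covers the problems in the main theorem of \cite{B}. Case (ii) gives a strictly higher order whenever $n\ge3$ and $\alpha<1$. Cases (ii) and (iii) rest on the following regularity theorem. Its first part holds even where cells disappear.

\begin{thm}\label{thm:reg}
Let $c$ be admissible and $\rho\in L^2(X)$. For almost every $Y$ the following hold.
\begin{enumerate}
\item[(a)] $G\in C^s(\R^N)$, with finite global norm, for every noninteger $0<s<\frac n2$. At almost every $\psi$, $G$ has an expansion of every order $p\le2$ with $p<\frac{n+1}2$.
\item[(b)] If {\rm(H$_\alpha$)} holds, then $G\in C^s_{\rm loc}(\mathcal K^0)$ for $1<s<\min(2,\frac n2+\alpha)$. At almost every $\psi\in\mathcal K^0$, $G$ has an expansion of every order $p<\min(2,\frac{n+1}2+\alpha)$.
\end{enumerate}
\end{thm}

The extra half derivative at almost every $\psi$ can be used after a small random change of the fee. For $0<\theta<1$, $\nu\in\Lambda$ and $v\in\R^N$ let
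\[
F_{\theta,\nu,v}(\lambda)=(1-\theta)F\Big(\frac{\lambda-\theta\nu}{1-\theta}\Big)+\inner v\lambda .
\]
For $\theta=1$, the first term is defined to be $0$ at $\nu$ and $+\infty$ elsewhere.

\begin{thm}\label{thm:typ}
Let $c$ be admissible, $\rho$ bounded and $n\ge2$. For almost every $Y$, Algorithm \ref{alg} converges with every order $p\in(1,2]$ such that $p<\frac{n+1}2$ for each of the following fees:
\begin{enumerate}
\item[(a)] $F+\inner v\cdot$, for any $F$ of class {\rm(B)} and almost every $v$;
\item[(b)] $F_{\theta,\nu,v}$, for any fee $F$, any $\theta\in(0,1]$ and almost every $(\nu,v)$.
\end{enumerate}
If {\rm(H$_\alpha$)} also holds, the same is true for $1<p<\min(2,\frac{n+1}2+\alpha)$.
\end{thm}

No connectedness of $\spt\mu$ is assumed here. The case $\theta=1$ is the classical problem with almost every target measure.

\subsection{Outline of Paper}
Section \ref{sec:close} analyzes the two routines. Section \ref{sec:newton} reduces convergence to an expansion of $G_{S_*}$ at a single point. Sections \ref{sec:reg} and \ref{sec:holder} prove the two parts of Theorem \ref{thm:reg}. Section \ref{sec:nondeg} verifies nondegeneracy and proves Theorem \ref{thm:main}, and Section \ref{sec:pert} proves Theorem \ref{thm:typ}. Appendix \ref{sec:sharp} shows that the exponent $\frac32$ for $L^2$ densities in $\R^3$ cannot be increased.

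\section{Analysis of the Two Routines}\label{sec:close}

In this section and the next, $G$ is $L$-Lipschitz and $F$ is any fee. We first relate $E$ to the primal error. Related stability estimates are in \cite{BK20}.

\begin{lem}\label{lem:error}
For all $\psi$ we have $\norm{G(\psi)-\lambda_*}_\infty\le\mu\{T_\psi\ne T_*\}\le2\sqrt{NLE(\psi)}$.
\end{lem}

\begin{proof}
The first inequality is clear. Where $T_*=y_j$, put $g=c_j+\psi^j-\min_i(c_i+\psi^i)\ge0$. Since $\inner\psi{\lambda_*}\le F(\lambda_*)+F^*(\psi)$,
\[
\int g\,d\mu=\int c(x,T_*(x))\,d\mu+\inner\psi{\lambda_*}-K(\psi)\le E(\psi).
\]
If $T_\psi(x)=y_i\ne T_*(x)$ and $g(x)<h$, then $x\in\Lag_i(\psi)\setminus\Lag_i(\psi+he_i)$. This set has mass at most $Lh$. So $\mu\{T_\psi\ne T_*\}\le E(\psi)/h+NLh$, and we optimize over $h>0$.
\end{proof}

The next lemma is standard; compare \cite{BT}.

\begin{lem}\label{lem:grad}
Let $\psi_*$ be any maximizer, $r=\norm{P(\psi)-\psi}$ and $e=[\psi-\psi_*]$. Then
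\[
\tfrac L2r^2\le E(\psi)-E(P(\psi)),\quad [P(\psi)-\psi_*]\le e,\quad r\le2e,\quad E(P(\psi))\le Le\min(r,\tfrac e2).
\]
\end{lem}

\begin{proof}
The function $Q(\chi)=K(\psi)+\inner{G(\psi)}{\chi-\psi}-F^*(\chi)-\frac L2\norm{\chi-\psi}^2$ is $L$-strongly concave and is maximal at $P(\psi)$. Moreover $Q(\chi)\le\Phi(\chi)\le Q(\chi)+\frac L2\norm{\chi-\psi}^2$. Therefore
\[
\Phi(\chi)-\Phi(P(\psi))\le\tfrac L2\big(\norm{\chi-\psi}^2-\norm{\chi-P(\psi)}^2\big).
\]
Also $L(P(\psi)-\psi)\in G(\psi)-\partial F^*(P(\psi))\subset\one^\perp$. Taking $\chi=\psi$ gives the first claim. Taking $\chi=\psi_*+t\one$, with $\chi-\psi\perp\one$, gives the others.
\end{proof}

Closing the unused warehouses loses nothing, and $\Ext$ restores a dual solution.

\begin{lem}\label{lem:close}
Let $S=S_*$. Then $E_S(\psi_S)\le E(\psi)$ for all $\psi$. The vector $\xi_*$ maximizes $\Phi_S$, we have $G_S(\xi_*)=(\lambda_*)_S$, and $\Ext_S(\xi_*)$ maximizes $\Phi$.
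\end{lem}

\begin{proof}
We have $K_S(\psi_S)\ge K(\psi)$ and $F_S^*(\psi_S)\le F^*(\psi)$, so $\Phi_S(\psi_S)\ge\Phi(\psi)$. The map $T_*$ is a competitor in the smaller problem, so \eqref{eq:weak} gives $\Phi_S\le\max\Phi$. This proves the first two claims. Next, $G_S(\xi_*)\ge(\lambda_*)_S$ componentwise, and both vectors have sum $1$.

The cells of $\psi_*$ outside $S$ are $\mu$-null. Hence for $i\notin S$ we have $\min_{j\in S}(c_j+\xi_*^j)\le c_i+\psi_*^i$ $\mu$-almost everywhere, and by continuity on all of $\spt\mu$. It follows that $\Ext_S(\xi_*)\le\psi_*$, and that $K$ equals $K_S(\xi_*)$ at both vectors. Since $F^*$ is nondecreasing, $\Phi(\Ext_S(\xi_*))\ge\Phi(\psi_*)$.
\end{proof}

\section{Convergence of Newton Algorithm}\label{sec:newton}

We identify $\lambda_*$ with its restriction to $S_*$. For $S=S_*$ and $z\in\R^S$, write
\begin{equation}\label{eq:split}
E_S(\xi_*+z)=A(z)+B(z),
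\end{equation}
where
\[
A(z)=K_S(\xi_*)+\inner{\lambda_*}z-K_S(\xi_*+z),\qquad B(z)=F_S^*(\xi_*+z)-F_S^*(\xi_*)-\inner{\lambda_*}z .
\]
Both functions are convex and vanish at $0$. They are nonnegative because $\lambda_*=G_S(\xi_*)\in\partial F_S^*(\xi_*)$.

\begin{prop}\label{prop:newton}
For every fee, $E(\psi_k)\to0$. If $F$ is nondegenerate and $G_{S_*}$ has an expansion of order $p$ at $\xi_*$, then Algorithm \ref{alg} converges with order $p$. So does the exact version, if in addition $G_S\in C^{1,p-1}_{\rm loc}(\mathcal K^0_S)$ for all $S$.
\end{prop}

\begin{proof}
Write $E_k=E(\psi_k)$.

\emph{A global estimate.} The cells of $\psi'$ indexed by $S$ are nonempty, so the coordinates of $\xi$ differ by at most $2\norm c_\infty$. Since $\norm d\le1$, every coordinate of $\Ext_S(\xi+d)$ lies within $2\norm c_\infty+2$ of $\min_j(\xi+d)^j$. By Lemma \ref{lem:grad} and induction,
\[
[\psi_k-\psi_*]\le D:=\max\big([\psi_0-\psi_*],\ [\psi_*]+\sqrt N(2\norm c_\infty+2)\big).
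\]
The same lemma gives $E_{k+1}\le E(\psi')\le LDr$, and then
\begin{equation}\label{eq:global}
E_k-E_{k+1}\ge\frac L2r^2\ge\frac{E_{k+1}^2}{2LD^2}.
\end{equation}
Thus $E_k\to0$. We now assume the remaining hypotheses and show that $E_{k+1}\le CE_k^p$ when $E_k$ is small.

\emph{The right warehouses are closed.} By Lemma \ref{lem:error}, $\norm{G(\psi')-\lambda_*}_\infty\le2L\sqrt{NDr}$. Also $r\le\sqrt{2E_k/L}$. For small $E_k$ we therefore have
\[
\norm{G(\psi')-\lambda_*}_\infty\le r^{1/3}<\tfrac12\min_{i\in S_*}\lambda_*^i,
\]
and so $S=S_*$.

Add a constant to $\psi_*$ so that $a:=\xi-\xi_*\perp\one$, and let $e=\norm a$. Nondegeneracy, convexity of $E_S$ and Lemma \ref{lem:close} give $\kappa e\min(e,\delta)\le E_S(\xi)\le E_k$. So for small $E_k$,
\begin{equation}\label{eq:e}
e\le\sqrt{E_k/\kappa}\le\delta .
\end{equation}

\emph{The matrix is accurate.} Lemma \ref{lem:grad} for $\Phi_S$ gives $\eta\le2e$ and $\kappa[P_S(\xi)-\xi_*]^2\le Le\eta$. Hence $e\le\eta+\sqrt{Le\eta/\kappa}$, which implies $e\le(2+L/\kappa)\eta$. If $\eta=0$, then $\xi+d=\xi_*$ and $E_{k+1}=0$ by Lemma \ref{lem:close}. So suppose that $\eta>0$.

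Let $H$ be the symmetric positive semidefinite matrix with $\inner{Hz}z=\frac12\sum_{i\ne j}w_{ij}(z^i-z^j)^2$, and let $H_*=-DG_S(\xi_*)$. The expansion gives
\[
w_{ij}=\partial_jG_S^i(\xi_*)+O\big((e+\eta)^p/\eta\big).
\]
Since $e$ and $\eta$ are comparable, \eqref{eq:lap} yields $\norm{H-H_*}\le Ce^{p-1}$. In the exact version this bound follows from the H\"older continuity of $DG_S$. In both versions, the vector $b:=G_S(\xi)-\lambda_*+Ha$ satisfies $\norm b\le Ce^p$.

\emph{The Newton step.} Put $q(z)=\frac12\inner{Hz}z+B(z)$. In the variable $z=a+d$, Step 3 minimizes $q(z)-\inner bz$ over $z\perp\one$ with $\norm{z-a}\le1$.

Integrating the expansion gives $A(z)=\frac12\inner{H_*z}z+O(\norm z^{p+1})$. By \eqref{eq:split} and nondegeneracy, there is a fixed $\delta_1>0$ such that, for small $e$, we have $q(z)\ge\frac\kappa2\norm z^2$ whenever $z\perp\one$ and $\norm z\le\delta_1$. By convexity,
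\[
q(z)\ge\tfrac\kappa2\norm z\min(\norm z,\delta_1)\qquad(z\perp\one).
\]
The point $z=0$ is feasible once $e\le1$. So the minimizer satisfies $q(z)\le\norm b\norm z$. For small $e$ this forces $\norm z\le2\norm b/\kappa\le Ce^p$.

The map $\Ext_S$ is $1$-Lipschitz in the maximum norm, and $\Ext_S(\xi_*)$ maximizes $\Phi$. Lemma \ref{lem:grad} and \eqref{eq:e} now give
\[
E_{k+1}\le E(\psi'')\le\tfrac{LN}2\norm z^2\le CE_k^p .
\]

\emph{The linear rate.} Choose $\bar E>0$ so that $E_k\le\bar E$ implies $E_{k+1}\le CE_k^p\le E_k/2$. If instead $E_k>\bar E$ and $E_{k+1}>E_k/2$, then \eqref{eq:global} gives $E_k\ge(1+\bar E/(4LD^2))E_{k+1}$. So every iteration multiplies the error by at most
\[
\max\Big(\frac12,\ \Big(1+\frac{\bar E}{4LD^2}\Big)^{-1}\Big)<1 .
\]
Taking $C\ge\bar E^{1-p}$ makes $E_{k+1}\le CE_k^p$ valid for all $k$.
\end{proof}

\begin{rmk}
The bound $E(\psi')\le LDr$ provides a stopping rule. For fees of class (B), $\nabla\Phi$ is Lipschitz and $\Phi$ has quadratic growth by Proposition \ref{prop:nondeg}. So $\norm{\nabla\Phi}^2\le CE$ everywhere, and the two quantities are comparable near the solution. Our local orders therefore hold also for the error $\norm{\nabla\Phi}$ used in \cite{B}.
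\end{rmk}

\section{Regularity for Almost Every $Y$}\label{sec:reg}

In this section $c$ is admissible. We fix a compact set $W\subset V$ and consider $Y\in W^N$ with distinct entries. We use H\"ormander's theorem (\cite{Hor}; see also \cite[Chapter IX, \S1.1]{St}) in the following form. Since $c$ is smooth and $\det D^2_{xy}c\ne0$ near $X\times W$,
\begin{equation}\label{eq:hor}
\int_W\Big|\int_Xe^{\sqrt{-1}\,\tau c(x,y)}g(x)\,dx\Big|^2dy\le C|\tau|^{-n}\norm g_{L^2}^2\qquad(|\tau|\ge1).
\end{equation}

Fix $i$, and put $\varphi_k=c_i-c_k$ for $k\ne i$. For $t=(t^k)_{k\ne i}\in\R^{N-1}$ define
\[
\Gamma(t)=\mu\{\varphi_k\le t^k\ \forall k\ne i\},\qquad R_k(t)=\{x\in X:\varphi_m(x)\le t^m\ \forall m\ne i,k\}.
\]
Then $G^i(\psi)=\Gamma((\psi^k-\psi^i)_{k\ne i})$. So it is enough to study the bounded continuous function $\Gamma$.

Choose a real even Schwartz function $\omega$ on $\R$ with $\hat\omega=1$ on $[-1,1]$ and $\spt\hat\omega\subset[-2,2]$, the Fourier transform being normalized by $\hat\omega(0)=\int\omega$. Put
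\[
\omega_l(s)=2^l\omega(2^ls),\qquad\beta(s)=\int_{s/2}^s\omega .
\]
Then $\beta$ is a Schwartz function, and $\hat\beta$ is supported in $\frac12\le|\tau|\le2$. For $f\in L^2(X)$ and $l\ge1$ define
\[
I_l^k[f](t)=\int_{R_k(t)}\beta\big(2^l(t^k-\varphi_k(x))\big)f(x)\,dx,\qquad M_l^k[f](s)=\sup_{t:\,t^k=s}|I_l^k[f](t)| .
\]
Note that $I_l^k[\rho]$ is the convolution of $\Gamma$ with $\omega_l-\omega_{l-1}$ in the variable $t^k$. The supremum may be taken over rational $t^m$, $m\neq k$, so $M_l^k[f]$ is measurable in $(Y,s)$.

The key estimate says that taking the supremum over all cuts costs only a power of $l$.

\begin{prop}\label{prop:max}
There is $C=C(c,X,W,N)$ such that for all $f\in L^2(X)$ and $l\ge1$,
\[
\int_{W^N}\int_\R M_l^k[f](s)^2\,ds\,dY\le C\,l^{2N}2^{-l(n+1)}\norm f_{L^2}^2 .
\]
\end{prop}

\begin{proof}
Fix all the warehouses except $y=y_k$. The sets $R_k(t)$ do not depend on $y$. Define
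\[
\mathcal Ag(y,s)=\int_X\beta\big(2^l(s-c_i(x)+c(x,y))\big)g(x)\,dx .
\]
Its Fourier transform in $s$ is
\[
2^{-l}\hat\beta(2^{-l}\tau)\int_Xe^{\sqrt{-1}\,\tau c(x,y)}\,e^{-\sqrt{-1}\,\tau c_i(x)}g(x)\,dx .
\]
This vanishes unless $2^{l-1}\le|\tau|\le2^{l+1}$. So Plancherel's theorem and \eqref{eq:hor} give
\begin{equation}\label{eq:A}
\norm{\mathcal Ag}^2_{L^2(W\times\R)}\le C2^{-l(n+1)}\norm g_{L^2}^2 .
\end{equation}

Let $J=(n+1)l$. For each $m\ne i,k$, the level sets of $\varphi_m$ are null. So we can cut $X$ along such level sets into $2^J$ consecutive slabs of equal Lebesgue measure. For $0\le j\le J$, group these slabs into $2^j$ consecutive blocks of equal size, which we call the blocks of generation $j$. By binary expansion, any initial run of slabs is a disjoint union of blocks, with at most one from each generation.

For $\mathbf j=(j_m)\in\{0,\dots,J\}^{N-2}$, let $\mathcal Q_{\mathbf j}$ be the partition of $X$ obtained by intersecting blocks of generation $j_m$, one for each $m$. (If $N=2$ there is just the trivial partition.) Round each $t^m$ down to a slab boundary. This produces a set $R'\subset R_k(t)$ with $|R_k(t)\setminus R'|\le N2^{-J}|X|$. Moreover, $R'$ is a disjoint union of members of the partitions $\mathcal Q_{\mathbf j}$, with at most one member from each.

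We have $\sup_{x\in X}|\beta(2^l(s-\varphi_k(x)))|\le C(1+|s|)^{-1}$, uniformly in $l$ and $Y$. Using the Cauchy--Schwarz inequality on $R_k(t)\setminus R'$, we conclude that
\[
M_l^k[f](s)\le\sum_{\mathbf j}\Big(\sum_{Q\in\mathcal Q_{\mathbf j}}|\mathcal A(f1_Q)(y,s)|^2\Big)^{1/2}+\frac{C2^{-J/2}\norm f_{L^2}}{1+|s|}.
\]
The partitions do not depend on $(y,s)$, and $\sum_{Q\in\mathcal Q_{\mathbf j}}\norm{f1_Q}^2_{L^2}=\norm f_{L^2}^2$. By \eqref{eq:A}, each of the $(J+1)^{N-2}+1$ terms on the right has norm at most $C2^{-l(n+1)/2}\norm f_{L^2}$ in $L^2(W\times\R)$. The constant does not depend on the other warehouses, and we finish by integrating over them.
\end{proof}

Next we turn bounds on $I_l^k[\rho]$ into regularity in all variables together.

\begin{lem}\label{lem:sum}
Let $\gamma>1$, let $\Omega\in L^1(\R)$ be nonnegative, and let $O\subset\R^{N-1}$ be open. Suppose that for some $C_0\ge0$,
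\begin{equation}\label{eq:hyp}
|I_l^k[\rho](t)|\le2^{-l\gamma}\Omega(t^k)^{1/2}+C_02^{-2l}\qquad(t\in O,\ l\ge1,\ k\ne i).
\end{equation}
Then $\Gamma\in C^s_{\rm loc}(O)$ for noninteger $0<s<\min(2,\gamma-\frac12)$. At almost every point of $O$, $\Gamma$ has an expansion of every order $p<\min(2,\gamma)$.

If $O=\R^{N-1}$ and $C_0=0$, then $\Gamma\in C^s(\R^{N-1})$ for all noninteger $0<s<\gamma-\frac12$, and $p=2$ is allowed when $\gamma>2$.
\end{lem}

\begin{proof}
Let $\Gamma^{(l)}$ be the convolution of $\Gamma$ with $\omega_l$ in every variable, and put $\Gamma_l=\Gamma^{(l)}-\Gamma^{(l-1)}$. Then $\Gamma=\Gamma^{(0)}+\sum_{l\ge1}\Gamma_l$ pointwise, and $\Gamma^{(0)}$ has bounded derivatives of all orders.

Change $\omega_{l-1}$ into $\omega_l$ one variable at a time. Since $I^k_l[\rho]$ is unchanged by convolution with $\omega_{l+1}$ in $t^k$, we obtain
\[
\Gamma_l=\sum_kZ_{l,k}*I_l^k[\rho],\qquad Z_{l,k}(t)=2^{l(N-1)}Z_k(2^lt),
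\]
with fixed Schwartz functions $Z_k$. Put $\pi_l(s)=2^l(1+2^l|s|)^{-2}$. We differentiate the kernels, and use \eqref{eq:hyp} and Cauchy--Schwarz inside $O$. Outside $O$ we use $|I_l^k[\rho]|\le\norm\beta_\infty$ and the rapid decay of the kernels. For $t$ in a compact subset of $O$ and $j\ge0$, this gives
\begin{equation}\label{eq:der}
|D^j\Gamma_l(t)|\le C_j2^{lj}\Big(2^{-l\gamma}\sum_k(\pi_l*\Omega)(t^k)^{1/2}+2^{-2l}\Big).
\end{equation}
If $O=\R^{N-1}$ and $C_0=0$, this holds for all $t$ and without the term $2^{-2l}$.

Since $\pi_l*\Omega\le2^l\norm\Omega_{L^1}$, we get $|D^j\Gamma_l|\le C_j2^{l(j-s)}$ for $s$ as in the statement. Take $j=\lfloor s\rfloor$. The series of $j$th derivatives converges uniformly, and its increment over a distance $h$ is at most $C\sum_l2^{l(j-s)}\min(1,2^lh)\le Ch^{s-j}$. This proves the H\"older bounds.

Now let $t_0\in O$ be such that the Hardy--Littlewood maximal function of $\Omega$ is finite at every $t_0^k$. Almost every point has this property. Let $h=\norm{t-t_0}$ be small. The function $\pi_l(t^k-\cdot)$ has a majorant that is symmetric and decreasing about $t_0^k$ and has integral $2+2^{l+1}h$. Hence $(\pi_l*\Omega)(t^k)\le C(1+2^lh)$.

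Take $q=p$ if $p<2$, and $q=\gamma>2$ if $p=2$. By \eqref{eq:der},
\[
|D^j\Gamma_l(t)|\le C2^{l(j-q)}(1+2^lh)^{1/2}\qquad(j=0,1,2).
\]
In particular $\sum_lD\Gamma_l(t_0)$ converges. Let $\mathcal R_l=\Gamma_l(t)-\Gamma_l(t_0)-D\Gamma_l(t_0)(t-t_0)$. If $2^lh\le1$, Taylor's formula gives $|\mathcal R_l|\le C2^{l(2-q)}h^2$. If $2^lh>1$, bounding the three terms separately gives $|\mathcal R_l|\le C2^{l(1-q)}h$. Therefore $\sum_l|\mathcal R_l|\le Ch^p$, which is the required expansion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}(a)]
For $1<\gamma<\frac{n+1}2$ let $\Omega=\sum_k\sum_{l\ge1}2^{2l\gamma}M_l^k[\rho]^2$. Proposition \ref{prop:max} gives $\int_{W^N}\norm\Omega_{L^1}\,dY<\infty$. So for almost every $Y\in W^N$, Lemma \ref{lem:sum} applies with $O=\R^{N-1}$ and $C_0=0$. Use this for each $i$, for a sequence $\gamma\uparrow\frac{n+1}2$, and for a sequence of compact sets $W$ exhausting $V$.
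\end{proof}

\section{H\"older Densities}\label{sec:holder}

To gain $\alpha$ further derivatives, we split $\rho$ into a small part and a smooth part. Proposition \ref{prop:max} handles the small part. The smooth part contributes only near the edges of the interfaces, and there we need transversality. The next lemma is a qualitative form of the transversality established in \cite[Section 4]{KMT}.

\begin{lem}\label{lem:trans}
Assume {\rm(H$_\alpha$)}. Let $\psi\in\mathcal K^0$ and $x\in\Lag_i(\psi)\cap\Lag_k(\psi)$, $k\neq i$.
\begin{enumerate}
\item If also $x\in\Lag_m(\psi)$ with $m\ne i,k$, then $\nabla\varphi_k(x)$ and $\nabla\varphi_m(x)$ are linearly independent.
\item The interior of the tangent cone of $X$ at $x$ contains a vector $z\perp\nabla\varphi_k(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal I$ be the set of $j$ with $x\in\Lag_j(\psi)$. For $j\in\mathcal I$, the $j$th cell has positive measure and is convex in the chart $\exp_j$. So its tangent cone at $x$ has an interior vector $v_j$. For every other $j'\in\mathcal I$, that cone lies in the half-space $\inner{\nabla c_j(x)-\nabla c_{j'}(x)}{\cdot}\le0$. Hence
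\[
\inner{\nabla c_j(x)}{v_j}<\inner{\nabla c_{j'}(x)}{v_j}.
\]
Thus each of the points $\nabla c_j(x)$, $j\in\mathcal I$, is a vertex of their convex hull. No three of them are collinear, which proves (1).

The tangent cone of $X$ is convex, and its interior contains $v_i$ and $v_k$. Since $\inner{\nabla\varphi_k(x)}{v_i}<0<\inner{\nabla\varphi_k(x)}{v_k}$, the segment between them contains a vector as in (2).
\end{proof}

\begin{lem}\label{lem:smooth}
Assume {\rm(H$_\alpha$)} and that $c$ is admissible. Let $0<\sigma<1$, and let $\rho_l\in C^\infty(\R^n)$ satisfy $\norm{D^j\rho_l}_\infty\le C_j2^{\sigma lj}$ for all $j\ge0$. Let $\psi\in\mathcal K^0$ and $t_0=(\psi^m-\psi^i)_{m\ne i}$. Then $|I_l^k[\rho_l](t)|\le C2^{-2l}$ for all $l\ge1$ and all $t$ in a neighborhood of $t_0$.
\end{lem}

\begin{proof}
The set
\[
\Sigma=R_k(t_0)\cap\{\varphi_k=t_0^k\}=\Lag_i(\psi)\cap\Lag_k(\psi)
\]
is compact. Near a point $x\in\Sigma$, choose smooth coordinates $u=(u',u^n)$ with $u^n=\varphi_k$.

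If $x\in\partial X$, the vector $z$ of Lemma \ref{lem:trans} is nonzero, and we make it the first coordinate direction at $x$. In a chart where $X$ is convex, each point of $X$ near $x$ is the vertex of a fixed small truncated cone around $z$ contained in $X$. This property survives a $C^1$ change of coordinates, with a smaller cone. So near $x$, the boundary $\partial X$ is a Lipschitz graph $u^1=g(u^2,\dots,u^n)$.

Work in a small coordinate box around $x$, with $t$ near $t_0$. There, $\partial R_k(t)$ is contained in the union of $\partial X$ and the sets $\{\varphi_m=t^m\}$ for those $m\neq i,k$ with $x\in\Lag_m(\psi)$. For these $m$, Lemma \ref{lem:trans} gives $\nabla_{u'}\varphi_m\ne0$ on the box. Let $d(u')$ be the distance from $(u',t^k)$ to $\partial R_k(t)$. On a smaller box, and for small $h$, the inequality $d(u')\le h$ forces either $|u^1-g|\le Ch$ or $|\varphi_m-t^m|\le Ch$ for one of these $m$. Hence, on the smaller box,
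\begin{equation}\label{eq:edge}
|\{u':d(u')\le h\}|\le Ch\qquad(h>0),
\end{equation}
uniformly for $t$ near $t_0$.

Cover $\Sigma$ by finitely many of the smaller boxes. Take smooth cutoffs, supported in these boxes, that sum to $1$ near $\Sigma$. By compactness, for $t$ near $t_0$, the quantity $|t^k-\varphi_k|$ is bounded below on the part of $R_k(t)$ where the cutoffs do not sum to $1$. The corresponding remainder contributes $O(2^{-2l})$, by the decay of $\beta$. Each box contributes
\[
\iint1_{R_k(t)}(u)\,\beta\big(2^l(t^k-u^n)\big)f_l(u)\,du^n\,du',
\]
where $f_l$ is supported in the box and $\norm{D^jf_l}_\infty\le C_j2^{\sigma lj}$.

For fixed $u'$, the indicator is constant on $|u^n-t^k|<d(u')$. Replacing it by its value at $u^n=t^k$ changes the inner integral by at most $C2^{-l}(1+2^ld(u'))^{-2}$. By \eqref{eq:edge}, this error integrates to $O(2^{-2l})$.

All moments of $\beta$ vanish. After the replacement, Taylor's formula therefore bounds the inner integral by $C_j2^{-l}2^{-(1-\sigma)lj}$ for every $j$. We take $j\ge1/(1-\sigma)$.
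\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}(b)]
Let $1<\gamma<\frac{n+1}2+\alpha$, and choose $\sigma\in(0,1)$ with $\gamma<\frac{n+1}2+\sigma\alpha$. Extend $\rho|_X$ to a bounded $C^{0,\alpha}$ function on $\R^n$. Let $\rho_l$ be its mollification at scale $2^{-\sigma l}$. These functions do not depend on $Y$. They satisfy the hypothesis of Lemma \ref{lem:smooth}, and $\norm{\rho-\rho_l}_{L^2(X)}\le C2^{-\sigma\alpha l}$. By Proposition \ref{prop:max},
\[
\Omega=\sum_k\sum_{l\ge1}2^{2l\gamma}M_l^k[\rho-\rho_l]^2
\]
is integrable for almost every $Y$.

If such a $Y$ satisfies (H$_\alpha$), then Lemma \ref{lem:smooth} gives \eqref{eq:hyp} near every $t_0$ that comes from $\mathcal K^0$. Apply Lemma \ref{lem:sum} on countably many such neighborhoods, and let $\gamma\uparrow\frac{n+1}2+\alpha$ along a sequence.
\end{proof}

\section{Nondegeneracy}\label{sec:nondeg}

Quadratic growth can come from either term in \eqref{eq:split}.

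\begin{prop}\label{prop:nondeg}
The fee $F$ is nondegenerate in each of the following cases:
\begin{enumerate}
\item $F$ is finite and $C^{1,1}$ near $\lambda_*$ on the face $\{\lambda\in\Lambda:\lambda^i=0\ \forall i\notin S_*\}$;
\item $F$ is of class {\rm(B)};
\item $\mu$ satisfies {\rm(PW)} and $G_{S_*}$ is differentiable at $\xi_*$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $S=S_*$.

(1) Since $\xi_*\in\partial F_S(\lambda_*)$, there is $M>0$ such that $F_S(\lambda_*+u)\le F_S(\lambda_*)+\inner{\xi_*}u+M\norm u^2$ for small $u\perp\one$. Testing the supremum that defines $F_S^*(\xi_*+z)$ at $\lambda_*+u$ gives $B(z)\ge\inner zu-M\norm u^2$. For small $z\perp\one$ we take $u=z/(2M)$, and obtain $B(z)\ge\norm z^2/(4M)$.

(2) We have $\psi_*\in\partial F(\lambda_*)$. Because $\sum a_i<1<\sum b_i$, the sum rule \cite[Theorem 23.8]{R} applies, and so each $\partial f_i(\lambda_*^i)$ is nonempty. Essential smoothness then forces $\lambda_*^i\in(a_i,b_i)$. Thus all the optimal masses are positive, and (1) applies.

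(3) Let $H_*=-DG_S(\xi_*)$. Since $A(z)=\frac12\inner{H_*z}z+o(\norm z^2)$, it suffices to show that $\ker H_*=\R\one$. If this fails, the graph in \eqref{eq:lap} is disconnected. Then $H_*\one_I=0$ for the indicator vector of some nonempty $I\subsetneq S$. Define the Lipschitz function
\[
g=\min_{i\in I}(c_i+\xi_*^i)-\min_{j\in S\setminus I}(c_j+\xi_*^j).
\]
Then $\mu\{g<0\}=\sum_{i\in I}\lambda_*^i\in(0,1)$, and as $h\downarrow0$,
\[
\mu\{-h\le g<0\}=\sum_{i\in I}\big(G_S^i(\xi_*)-G_S^i(\xi_*+h\one_I)\big)=o(h).
\]
So $f_h=\min(1,\max(0,-g/h))$ satisfies $\norm{\nabla f_h}_{L^1(\mu_0)}\to0$. On the other hand, $f_h\to1_{\{g<0\}}$, which is not $\mu_0$-almost everywhere constant. The inequality in (PW) extends to Lipschitz functions by mollification, so this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition (H$_\alpha$) passes to subcollections of $Y$. By Fubini's theorem, for almost every $Y$ the conclusions of Theorem \ref{thm:reg} hold for all subcollections at once; a single warehouse is a trivial case. Therefore $G_S\in C^{1,p-1}_{\rm loc}(\mathcal K_S^0)$ for every $S$. In case (i) this follows from \cite[Theorem 1.3]{KMT}, in case (ii) from Theorem \ref{thm:reg}(b), and in case (iii) from Theorem \ref{thm:reg}(a).

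The map $G$ is globally Lipschitz. In (i) and (ii) this is because $\rho$ is bounded, and in (iii) it follows from Theorem \ref{thm:reg}(a). None of these facts involves $F$.

For any fee, Lemma \ref{lem:close} gives $\xi_*\in\mathcal K^0_{S_*}$. So $G_{S_*}$ has an expansion of order $p$ at $\xi_*$. Propositions \ref{prop:newton} and \ref{prop:nondeg} complete the proof.
\end{proof}

\section{Perturbations of the Fee}\label{sec:pert}

\begin{proof}[Proof of Theorem \ref{thm:typ}]
Fix $Y$ as in Theorem \ref{thm:reg}. Since $\rho$ is bounded, $G$ is Lipschitz. There is a null subset $\mathcal N$ of the hyperplane $\one^\perp$ such that $G$ has expansions of all the stated orders at each point of $(\mathcal K^0\cap\one^\perp)\setminus\mathcal N$. Normalize $\psi_*\perp\one$. By Proposition \ref{prop:newton}, it suffices to show three things for almost every parameter: all optimal masses are positive, $\psi_*\notin\mathcal N$, and the fee is nondegenerate.

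(a) The perturbed fee is again of class (B). The proof of Proposition \ref{prop:nondeg} shows that it is nondegenerate and that $G^i(\psi_*)\in(a_i,b_i)$. Optimality gives
\[
v=\psi_*-\big(f_i'(G^i(\psi_*))\big)_i+t\one\qquad\text{for some }t\in\R .
\]
The right side is a locally Lipschitz function of $(\psi_*,t)$ on an open subset of $\one^\perp\times\R$. So the image of $\mathcal N\times\R$ is null in $\R^N$.

(b) We may take $\nu$ in the relative interior of $\Lambda$. Then all feasible weight vectors are positive. The conjugate of $F_{\theta,\nu,v}$ is
\begin{equation}\label{eq:conj}
\psi\mapsto\theta\inner\nu{\psi-v}+(1-\theta)F^*(\psi-v).
\end{equation}
So $G(\psi_*)=\theta\nu+(1-\theta)\lambda'$ for some $\lambda'\in\partial F^*(\psi_*-v)$. Put $w=\psi_*-v+\lambda'$. Then $\lambda'=\mathcal J(w)$, where $\mathcal J=(\mathrm{Id}+\partial F)^{-1}:\R^N\to\Lambda$ is $1$-Lipschitz. Thus
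\[
(\nu,v)=\Big(\theta^{-1}\big(G(\psi_*)-(1-\theta)\mathcal J(w)\big),\ \psi_*+\mathcal J(w)-w\Big).
\]
The right side is a Lipschitz function of $(\psi_*,w)$, between affine spaces of the same dimension $2N-1$. It maps $\mathcal N\times\R^N$ to a null set. Hence $\psi_*\notin\mathcal N$ for almost every $(\nu,v)$.

Let $m(\nu,v)$ be the maximum of the perturbed dual functional. It is continuous. By \eqref{eq:conj} it is convex in $\nu$, with subgradient $\theta(v-\psi_*)$. By the theorems of Alexandrov and Fubini, for almost every $(\nu,v)$ there is $M>0$ such that
\[
m(\nu+u,v)+m(\nu-u,v)-2m(\nu,v)\le M\norm u^2
\]
for all small $u\perp\one$. Combined with the subgradient inequality at $\nu-u$, this gives
\[
m(\nu+u,v)\le m(\nu,v)+\theta\inner u{v-\psi_*}+M\norm u^2 .
\]
Testing the maximum on the left at $\psi_*+z$ yields $E(\psi_*+z)\ge-\theta\inner uz-M\norm u^2$. For small $z\perp\one$ we take $u=-\theta z/(2M)$, and obtain $E(\psi_*+z)\ge\theta^2\norm z^2/(4M)$. So the fee is nondegenerate.
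\end{proof}

\begin{rmk}
These perturbations move the solution very little. By \eqref{eq:conj}, they change $\Phi$ by $O(\theta+\norm v)$ on a fixed compact set that contains a maximizer for every fee. By Lemma \ref{lem:error}, the perturbed and unperturbed optimal maps agree outside a set of mass $O(\sqrt{\theta+\norm v})$.
\end{rmk}

\appendix

\section{Sharpness in Dimension Three}\label{sec:sharp}

Let $X$ be the closed unit ball in $\R^3$, $c(x,y)=-\inner xy$ and $N=2$. Take $\rho=C\norm x^{-a}$ with $1<a<\frac32$. Then $\rho\in L^2$ and (PW) holds. For any $y_1\ne y_2$, put $t=(\psi^2-\psi^1)/\norm{y_2-y_1}$. The integral of $\norm x^{-a}$ over a plane section of $X$ at distance $|t|$ from the origin is $\frac{2\pi}{2-a}(1-|t|^{2-a})$. Hence
\[
G^1(\psi)=\frac12+C'\Big(t-\frac{t|t|^{2-a}}{3-a}\Big)\qquad(|t|\le1).
\]
So for \emph{every} $Y$, the map $G$ is not $C^s$ for any $s>3-a$.

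Let $F$ be the indicator function of $(\frac12,\frac12)$. An exact Newton step takes a small $t$ to
\[
-\frac{2-a}{3-a}\cdot\frac{t|t|^{2-a}}{1-|t|^{2-a}} .
\]
If $L$ is at least twice the Lipschitz constant of $G$, each gradient step multiplies $t$ by a factor in $[\frac12,1]$. Since $E$ is comparable to $t^2$, the exact version of Algorithm \ref{alg} has order precisely $3-a$. Letting $a\uparrow\frac32$ shows that, for $n=3$, the threshold $\frac n2$ cannot be increased in Theorem \ref{thm:reg}(a), nor in Theorem \ref{thm:main}(iii) for the exact version. We do not claim that the other exponents are sharp.

\end{document}
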